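# The likelihood of most parsimonious trees: bounds and approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Chor and Tuller (2005) obtained trees of high likelihood by rearranging trees of low parsimony score, provided that the input is very sparse. We ask how much likelihood can be lost, on an arbitrary input, by simply keeping the most parsimonious tree.

**Results:** (1) The loss in log-likelihood is at most a constant per substitution. If the parsimony score is $P$, every most parsimonious tree attains at least $54^{-P}$ times the maximum likelihood under the two-state model, and $81^{-P}$ times under Jukes–Cantor. A bound of this form holds for every reversible model with positive rates. (2) Most parsimonious trees therefore approximate the optimal log-likelihood within a constant factor on all inputs. The factor is $1+O(1/\log(1/\delta))$ when the sequences can be connected by pairs differing in at most a $\delta$ fraction of the sites. For symmetric models, these bounds are tight up to constants. (3) *Nearly* most parsimonious trees have no bounded ratio. Nevertheless, any $A$-approximation algorithm for parsimony yields an $A(1+O(1/\log(1/\delta)))$-approximation algorithm for log-likelihood.

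## 1 INTRODUCTION

Maximum parsimony (MP) and maximum likelihood (ML) can select different trees, even from unlimited data (Felsenstein, 1978). Theoretical comparisons have therefore concentrated on conditions under which they agree. Tuffley and Steel (1997) proved agreement when every site has its own edge lengths, a result that is sensitive to the details of the model (Fischer and Thatte, 2010). They also proved that ML selects an MP tree once enough constant sites are appended. Roch (2006) showed that polynomially many constant sites give approximate agreement.

Chor and Tuller (2005) took a different view, and used parsimony to *approximate* the log-likelihood of the given input. They consider strings of length $k$ with at most $f_1$ non-zero entries per string and $f_2$ per site, where $f_2^5f_1^2=o(\log k)$. They move subforests of an approximate MP tree to the root, and assume an oracle for optimal edge lengths. Asymptotically, the result inherits the ratio of the parsimony algorithm. They left the behaviour on non-sparse inputs open.

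Their approach suggests a question that does not seem to have been considered: *how far from the maximum can the likelihood of an unmodified MP tree be, if nothing is assumed about the input?* The question has a practical side, since parsimony trees have been found to compete well with ML trees on large SARS-CoV-2 datasets (Kramer *et al.*, 2023).

We show that the loss in log-likelihood is at most a constant times the parsimony score (Theorem 3.7). The constant is independent of the number of taxa, the sequence length and the amount of homoplasy. For two states, its best value lies between $1/6$ and $\ln 54<4$. It follows that MP trees have a bounded approximation ratio on all inputs, and that the ratio tends to 1 as soon as $f_1=o(k)$, with no condition on $f_2$.

A low parsimony score alone does not explain this. A tree within $1+o(1)$ of the optimal score can have an unbounded ratio (Proposition 4.2). What we use is that an MP tree cannot be shortened by certain exchanges. This property can be enforced in polynomial time, which extends the theorem of Chor and Tuller to all inputs of low divergence and removes the oracle (Theorem 3.11).

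The best general approximation result we know of is due to Foroughmand-Araabi and Goliaei (2026). For symmetric models, they show that the ML objective is within a factor 2 of the *ancestral* ML objective (Addario-Berry *et al.*, 2004; Elias and Tuller, 2007), and deduce the ratio $2\ln 4+\varepsilon$. On inputs of low divergence, we reduce the factor between the two optima to $1+o(1)$ and the ratio to $\ln4+\varepsilon$.

## 2 MODEL, DEFINITIONS AND NOTATIONS

The input $S=[s(1),\dots,s(n)]$ consists of $n\ge2$ strings of length $k$ over $r\ge2$ states. Trees are binary, with leaf set $[n]$. Edges of length zero are allowed, so multifurcations are covered. We root every tree at leaf 1. There is then one *top edge*, and every internal vertex has two child edges.

**DEFINITION 2.1.** [*Parsimony*] *A labelled tree carries a string at every vertex, with $s(i)$ at leaf $i$. We write $d_e$ for the Hamming distance between the labels at the ends of $e$, and $|R|=\sum_{e\in R}d_e$ for the length of a tree, path or edge set $R$. The least length of a labelling of $T$ is $\mathrm{pars}(S,T)$, and $P=\mathrm{pars}(S)=\min_T\mathrm{pars}(S,T)$. An MP tree is a labelled tree of length $P$.*

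We assume $P>0$.

**OBSERVATION 2.2.** *A connected graph whose vertices carry strings, and which contains the leaves $1,\dots,n$, can be turned in polynomial time into a labelled tree of no greater length.*

To see this, take a spanning tree and move each $i\in[n]$ to a new pendant edge of length zero. Prune all other leaves, suppress vertices of degree two, and resolve vertices of high degree by edges of length zero.

Sites evolve independently under a fixed reversible rate matrix $Q$ whose off-diagonal entries are positive. The *symmetric* model has equal rates. It is Neyman's model for $r=2$ and the Jukes–Cantor model for $r=4$.

**DEFINITION 2.3.** [*Likelihood*] *Given edge lengths $t_e\ge0$, let $L(S|T,\mathbf t)$ be the probability of $s(2),\dots,s(n)$ conditional on $s(1)$. Put*
$$\ell(S,T)=\inf_{\mathbf t}\,\bigl(-\ln L(S|T,\mathbf t)\bigr),\qquad \ell(S)=\min_T\ell(S,T).$$

For two states this is the normalization of Chor and Tuller (2005) and Roch (2006). Including the probability of $s(1)$ adds the same positive number to every $\ell(S,T)$. This leaves differences unchanged and only improves ratios.

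We attach the following constants to $Q$. Let $\nu=\max_a|Q_{aa}|$ and $\kappa=\nu/\min_{a\ne b}Q_{ab}\ge1$. Fix $\mu>\nu$, and let $z_0<1$ be the largest entry of the stochastic matrix $U=I+Q/\mu$. Put
$$z=\max\{z_0,\tfrac12\},\qquad c=\frac{4(1-z)^2}{9z(1+z)},\qquad B=\frac{8\kappa z_0}{cz}.$$
For the symmetric model we take $\mu=r\nu/(r-1)$. Then
$$z_0=\frac1r,\quad z=\frac12,\quad c=\frac4{27},\quad\kappa=r-1,\quad B=\frac{108(r-1)}r .$$

**DEFINITION 2.4.** [*Divergence*] *The divergence $\delta$ of $S$ is the least number such that the graph joining input strings at Hamming distance at most $\delta k$ is connected.*

If every string has at most $f_1$ non-zero entries, then $\delta\le 2f_1/k$. A densely sampled input can have small divergence even when some of its strings are far apart.

Finally, for $K>0$ and $d\ge0$ define
$$\varphi_K(d)=\int_0^K\min(d,\tau)\,\frac{d\tau}{\tau}.$$
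This equals $d+d\ln(K/d)$ for $0<d\le K$, and $K$ for $d\ge K$. Splitting the integral at $xK$ shows that, for $0<x\le1$,
$$\varphi_K(d)\le\varphi_{xK}(d)+d\ln\frac1x\le xK+d\ln\frac1x. \tag{1}$$
For a labelled tree we write
$$\Phi_K(T)=\sum_e\varphi_K(d_e),\qquad \Psi(T)=\Phi_k(T)+|T|\ln\kappa .$$
Expressing a concave cost through the functions $\min(d,\tau)$ is a familiar device in network design (Goel and Estrin, 2005).

## 3 RESULTS

### 3.1 Likelihood and labellings

We first bound the likelihood from both sides in terms of $\Phi$. One direction is routine.

**LEMMA 3.1.** *If $T$ is a labelled tree and $t_e=d_e/(\nu k)$, then $-\ln L(S|T,\mathbf t)\le\Psi(T)$.*

PROOF. Along an edge of length $t$, a state is kept with probability at least $\exp(-\nu t)$. Any specified change has probability at least $(\nu t/\kappa)\exp(-\nu t)$. The likelihood is at least the probability of the given labelling, which is therefore at least
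$$\prod_e \exp(-d_e)\left(\frac{d_e}{\kappa k}\right)^{d_e}=\exp(-\Psi(T)).\qquad∎$$

For the other direction, we must replace the sum over all ancestral states by a single term, without losing a factor that grows with $n$. The next lemma does so by inflating the probability of change on each edge. Its proof starts from the random cluster description of the model (see, e.g., Evans *et al.*, 2000), and uses a recursion in the style of Felsenstein (1981).

**LEMMA 3.2.** *Let $T$ have positive edge lengths $\mathbf t$. There are numbers $x_e\in(0,1]$ such that every site pattern $\chi$ satisfies*
$$L(\chi|T,\mathbf t)\le\left(\frac{z_0}z\right)^{\mathrm{pars}(\chi,T)}\exp\Bigl(-c\sum_e x_e\Bigr)\,\max_\sigma\prod_{e:\ \sigma\text{ changes on }e}x_e,$$
*where $\sigma$ ranges over the extensions of $\chi$ to all vertices. Moreover, $L(\chi|T,\mathbf t)\le z_0^{\mathrm{pars}(\chi,T)}$.*

PROOF. *Step 1: cutting edges.* Generate the process by placing Poisson events of rate $\mu$ on the edges and applying $U$ at each event. Let $D$ be the set of edges with at least one event. Edges belong to $D$ independently, with probabilities $q_e=1-\exp(-\mu t_e)$.

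Call $D$ *admissible* if $\chi$ is constant on the leaves of each component of $T-D$. Only admissible sets can produce $\chi$. Let $N(D)$ count the components that contain a leaf, excluding the component of leaf 1. Condition on the numbers of events, and expose the components from the root downwards. Each of these $N(D)$ components must receive a prescribed state, and all entries of $U^j$, $j\ge1$, are at most $z_0$. Hence
$$L(\chi|T,\mathbf t)\le\sum_{D\text{ admissible}}\Pr(D)\,z_0^{N(D)}.$$

For admissible $D$, define an extension $\sigma_D$ as follows. A component with leaves takes their state, and any other component inherits the state of the component above it. This extension has at most $N(D)$ changes, so $N(D)\ge\mathrm{pars}(\chi,T)$. This proves the last claim of the lemma, and also gives
$$L(\chi|T,\mathbf t)\le(z_0/z)^{\mathrm{pars}(\chi,T)}\sum_{D\text{ admissible}}\Pr(D)\,z^{N(D)}. \tag{2}$$

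Put $\eta=1-z\le\frac12$ and $\theta=4\eta/9$, and define
$$x_e=\min\{1,q_ez/\theta\},\qquad \rho_e=\frac{q_ez}{x_e}=\max\{\theta,q_ez\},\qquad g_e=\frac1{1-cx_e}.$$
Give each admissible $D$ a weight that is a product over the edges. Edge $e$ contributes $g_e$ times

- $1-q_e$, if $e\notin D$;
- $q_e$, if $e\in D$ and the component just below $e$ has no leaf;
- $q_ez$, if $e\in D$, that component has a leaf, and $\sigma_D$ does not change on $e$;
- $\rho_e$, if $\sigma_D$ changes on $e$.

Then
$$\Pr(D)\,z^{N(D)}=\mathrm{weight}(D)\prod_e(1-cx_e)\prod_{e:\ \sigma_D\text{ changes on }e}x_e .$$
By (2), it suffices to show that the total weight $W$ is at most 1.

*Step 2: a recursion for $W$.* Consider the part of $T$ below a vertex, or an edge together with the part below it, and the admissible choices of $D$ inside this part. Let $y_a$ be the total weight of the choices in which the top vertex is connected to leaves of state $a$ below it. Let $f_a$ be the total weight of those in which it is connected to no leaf below it, computed with state $a$ at the top vertex. Write $Y=\sum_ay_a$.

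At a leaf of state $b$, we start with $y_b=1$ and all other entries zero. At an internal vertex, the vectors of the two child edges merge by
$$y_a=y_a^1y_a^2+y_a^1f_a^2+f_a^1y_a^2,\qquad f_a=f_a^1f_a^2. \tag{3}$$
Passing up an edge, whose subscript we omit, gives
$$y_a'=g(1-q)y_a,\qquad f_a'=g\bigl(f_a+qz\,y_a+\rho\,(Y-y_a)\bigr). \tag{4}$$
At the top edge, $W=y'_a+f'_a$ with $a=\chi(1)$.

*Step 3: four inequalities.* Let $u=2\eta/3$ and $v=1-\eta/2$, and put
$$\alpha=g\bigl(qz+v(1-q)\bigr),\qquad\beta=g\bigl(\rho+(v-u)(1-q)\bigr).$$
We claim that
$$\alpha\le v,\qquad\beta+gu^2\le v,\qquad\beta+gu\le1,\qquad gv\le1. \tag{5}$$
Let $\omega=\eta/(2v)$. Then $c=\theta\omega/z$, so $cx\le\omega q$ and $g(1-\omega q)\le1$. From $\eta\le\frac12$ we also get
$$\omega\le\tfrac13<v-u,\quad c\le\tfrac{8\eta}{27},\quad cv\le\tfrac{2\eta}9,\quad\theta+u^2\le u,\quad\theta+v\le1 .$$
The first inequality in (5) holds because $\alpha=gv(1-\omega q)$. The last holds because $v\le1-c$.

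If $qz\le\theta$, then $\rho=\theta$, and the middle two follow from
$$\theta+(v-u)(1-q)+u^2\le v-(v-u)q\le v(1-\omega q),$$
$$\theta+(v-u)(1-q)+u\le1-(v-u)q\le1-\omega q.$$
For $\theta/z\le q\le1$ we have $g=1/(1-c)$ and $\rho=qz$. Both inequalities are then linear in $q$, so only $q=1$ remains to be checked. There they read $z+u^2\le v(1-c)$ and $z+u\le1-c$. These hold since $v-z-u^2\ge5\eta/18\ge cv$ and $1-z-u=\eta/3\ge c$.

*Step 4: induction.* For each state $b$, let $V^b$ be the vector with $y_b=1$, with $f_a=u$ for $a\neq b$, and with all other entries zero. Let $V^\emptyset$ have $y_a=0$ and $f_a=v$ for all $a$. Call a non-negative vector *good* if it is coordinatewise at most a convex combination of these vectors. A good vector has $y_a+f_a\le1$, so it suffices to prove that the vector of every edge is good.

Using the coefficients $y'_b$ and $1-Y'$, we see that $(y',f')$ is good whenever $Y'\le1$ and
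$$f_a'+vy_a'+(v-u)(Y'-y_a')\le v\quad\text{for all }a.$$
Since $\alpha\le v$, we have $g(1-q)\le1$. So by (4), it is enough that the vector $(y,f)$ at the lower end of the edge satisfies $Y\le1$ and
$$gf_a+\alpha y_a+\beta(Y-y_a)\le v\quad\text{for all }a. \tag{6}$$
The merge (3) is bilinear with non-negative coefficients, and the vector of a leaf is at most the merge of some $V^b$ with itself. We therefore need only check the merges of two of the vectors $V$:

| Merged vectors | Possible values of $(f_a,\ y_a,\ Y-y_a)$ |
|---|---|
| $V^b,V^b$ | $(0,1,0)$, $(u^2,0,1)$ |
| $V^b,V^{b'}$ with $b\ne b'$ | $(0,u,u)$, $(u^2,0,2u)$ |
| $V^b,V^\emptyset$ | $(0,v,0)$, $(uv,0,v)$ |
| $V^\emptyset,V^\emptyset$ | $(v^2,0,0)$ |

In every case $Y\le1$, and (6) follows from (5) and $2u\le1$. ∎

**COROLLARY 3.3.** *Every tree $T$ has a labelling for which*
$$\ell(S,T)\ge\Phi_{ck}(T)+P\ln(z/z_0).$$

PROOF. Fix positive edge lengths. Label $T$ by choosing, at each site, an extension that attains the maximum in Lemma 3.2. Multiplying over the sites and using $\mathrm{pars}(S,T)\ge P$, we get
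$$-\ln L(S|T,\mathbf t)\ge P\ln\frac z{z_0}+\sum_e\Bigl(ckx_e+d_e\ln\frac1{x_e}\Bigr).$$
By (1), the sum is at least $\Phi_{ck}(T)$. The labelling that minimizes $\Phi_{ck}$ thus serves for all positive $\mathbf t$, and by continuity for all $\mathbf t$. ∎

### 3.2 An exchange property

An MP tree minimizes $\sum_ed_e$. We now show that it also nearly minimizes the concave cost $\Phi_K$.

Fix a labelled tree $T$. The *leg* of an edge $e$ is a downward path, defined recursively. If $e$ ends at a leaf, its leg is $e$ itself. Otherwise it is $e$ followed by the shorter of the legs of its two child edges, with ties broken in a fixed way. The child edge so chosen is *preferred*. This is the closest-descendant construction of Wang *et al.* (1996).

A *link* is either the union of the legs of two sibling edges, or the leg of the top edge. Each link is a path between two leaves, and links correspond bijectively to non-preferred edges, counting the top edge as non-preferred. By induction from the bottom, the links, viewed as pairs of leaves, form a connected graph on $[n]$. They resemble the witness trees of Byrka *et al.* (2013).

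**LEMMA 3.4.** *The links have total length at most $2|T|$. Moreover, there are edge weights $w_e\in(0,1]$ such that every link has weight at most 1 and*
$$\sum_ed_e\ln(1/w_e)\le|T|\ln8 .$$

PROOF. If $e$ has child edges $e'$ and $e''$, then
$$|\mathrm{leg}(e)|\le d_e+\tfrac12\bigl(|\mathrm{leg}(e')|+|\mathrm{leg}(e'')|\bigr).$$
Summing over all edges gives $\sum_e|\mathrm{leg}(e)|\le2|T|$. This sum is the total length of the links.

Let $J(e)$ be the number of legs containing $e$, so that $\sum_ed_eJ(e)\le2|T|$. Put $w_e=2^{-J(e)-1}$. Then $\sum_e d_e\ln(1/w_e)\le3|T|\ln2$. The $j$-th edge of a leg lies in the legs of each of the first $j$ edges of that leg, so its weight is at most $2^{-j-1}$. Hence every leg weighs less than $1/2$. ∎

A *forest* $F$ consists of a partition of $[n]$ into $m(F)+1$ blocks and a labelled tree on each block. Given $F$, greedily choose $m(F)$ links of $T$ that connect the blocks, and let $R(T,F)$ be the union of their edge sets. We call $T$ *stable for $F$* if
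$$|T|\le|F|+|R(T,F)|.$$
Gluing $F$ to $R(T,F)$ at the leaves gives a connected graph. So if $T$ is not stable for $F$, Observation 2.2 produces a shorter labelled tree. We call this step an *exchange*. In particular, an MP tree is stable for every forest.

**LEMMA 3.5.** *Let $F_\tau$, $0<\tau\le K$, be a piecewise constant family of forests, and suppose that $T$ is stable for all of them. Then*
$$\Phi_K(T)\le\int_0^K\bigl(|F_\tau|+\tau\,m(F_\tau)\bigr)\frac{d\tau}\tau+|T|\ln8 .$$

PROOF. Take the weights of Lemma 3.4, and let $R=R(T,F_\tau)$. Since $R$ is a union of $m(F_\tau)$ links, its weight is at most $m(F_\tau)$. By stability,
$$\sum_e\min(d_e,w_e\tau)\le\sum_{e\notin R}d_e+\tau\sum_{e\in R}w_e\le|F_\tau|+\tau\,m(F_\tau).$$
Integrate against $d\tau/\tau$ over $(0,K]$. The left side becomes $\sum_e\varphi_{w_eK}(d_e)$. By (1) and Lemma 3.4, this is at least $\Phi_K(T)-|T|\ln8$. ∎

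**COROLLARY 3.6.** *If $T$ is an MP tree and $T'$ is any labelled tree, then $\Phi_K(T)\le\Phi_K(T')+P\ln8$ for every $K>0$.*

PROOF. Delete from $T'$ the edges with $d_e>\tau$, discard the components containing no element of $[n]$, and apply Observation 2.2 to the others. The resulting forest satisfies
$$|F_\tau|+\tau\,m(F_\tau)\le\sum_{e\in T'}\min(d_e,\tau). \tag{7}$$
Now apply Lemma 3.5. ∎

### 3.3 The likelihood of MP trees

**THEOREM 3.7.** *Let $S$ be any input and $T$ any MP tree for it, with edge lengths $t_e=d_e/(\nu k)$. Then*
$$\ell(S)\le-\ln L(S|T,\mathbf t)\le\Psi(T)\le\ell(S)+P\ln B .$$
*In particular,*
$$L(S|T,\mathbf t)\ \ge\ B^{-P}\sup_{T',\mathbf t'}L(S|T',\mathbf t').$$
*Here $B=54$ for Neyman's model, $B=81$ for Jukes–Cantor, and $B<108$ for the symmetric model on any number of states.*

PROOF. The first two inequalities follow from Definition 2.3 and Lemma 3.1. Let $T'$ be an ML tree, labelled as in Corollary 3.3. Using (1), Corollary 3.6 and Corollary 3.3 in turn,
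$$\Psi(T)\le\Phi_{ck}(T)+P\ln\frac\kappa c\le\Phi_{ck}(T')+P\ln\frac{8\kappa}c\le\ell(S)+P\ln\frac{8\kappa z_0}{cz}.\qquad∎$$

Thus the optimal log-likelihood can be read off the edge counts $d_e$ of any MP tree, up to a constant per substitution. To turn this into a ratio, we compare $P$ with $\ell(S)$. Put
$$\Lambda=\max\Bigl\{\ln\frac1{z_0},\ 1+\ln\frac{cz}{\delta z_0}\Bigr\}.$$

**LEMMA 3.8.** $\ell(S)\ge\Lambda P$.

PROOF. The bound $\ell(S)\ge P\ln(1/z_0)$ follows from the last claim of Lemma 3.2. For the symmetric model it is due to Tuffley and Steel (1997).

For the other bound, label an ML tree $T'$ as in Corollary 3.3, and take the forests in (7). The blocks of $F_\tau$ can be connected by $m(F_\tau)$ pairs of leaves at distance at most $\delta k$. Hence $P\le|F_\tau|+\delta k\,m(F_\tau)$, and (7) gives
$$\sum_{e\in T'}\min(d_e,\tau)\ge P\min\{1,\tau/(\delta k)\}.$$
Integrating, we obtain
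$$\Phi_{ck}(T')\ge P\,\frac{\varphi_{ck}(\delta k)}{\delta k}\ge P\Bigl(1+\ln\frac c\delta\Bigr).$$
The last step is an equality for $\delta\le c$, and follows from $x\ge1+\ln x$ otherwise. Corollary 3.3 completes the proof. ∎

**COROLLARY 3.9.** *Every MP tree $T$ satisfies $\ell(S,T)/\ell(S)\le1+(\ln B)/\Lambda$. On all inputs, this ratio is below $6.76$ for Neyman's model and below $4.17$ for Jukes–Cantor. For every fixed $Q$, it is $1+O(1/\ln(1/\delta))$ as $\delta\to0$, uniformly in $n$ and $k$.*

Lemma 3.1 uses only one labelling, so the same bound holds for the ratio between the ancestral ML optimum and $\ell(S)$. Under Jukes–Cantor we have $\Lambda\ge\ln(0.8/\delta)$. The bound is then below the factor 2 of Foroughmand-Araabi and Goliaei (2026) whenever $\delta\le0.009$.

### 3.4 Approximation without sparsity

Finding an MP tree is NP-hard, but Lemma 3.5 requires stability for only a few forests. Let $\Pi_\tau$ be the set of components of the graph joining input strings at distance at most $\tau$. We call these components *clusters*, and write $S_C$ for the strings in a cluster $C$. The next lemma shows that little is lost by treating the clusters separately.

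**LEMMA 3.10.** *For every labelled tree $T'$,*
$$\int_0^k\Bigl(\sum_{C\in\Pi_\tau}\mathrm{pars}(S_C)+\tau\,(|\Pi_\tau|-1)\Bigr)\frac{d\tau}\tau\le\Phi_k(T')+2|T'|,$$
*where $|\Pi_\tau|$ is the number of clusters.*

PROOF. Assign each leaf of $T'$ to itself, and each internal vertex to the leaf reached from it along preferred edges. The two ends of a preferred edge are assigned to the same leaf. The ends of a non-preferred edge are assigned to the two ends of its link.

Fix $\tau$. Delete the $i(\tau)$ edges with $d_e>\tau$, and the $j(\tau)$ non-preferred edges whose links are longer than $\tau$. The ends of every remaining edge are assigned to leaves at distance at most $\tau$. So the leaves of each remaining component lie in one cluster.

At most $i(\tau)+j(\tau)+1$ components contain leaves. We can connect them within their clusters using at most $i(\tau)+j(\tau)+1-|\Pi_\tau|$ pairs of leaves at distance at most $\tau$. By Observation 2.2,
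$$\sum_{C\in\Pi_\tau}\mathrm{pars}(S_C)+\tau(|\Pi_\tau|-1)\le\sum_{e\in T'}\min(d_e,\tau)+\tau j(\tau).$$
Finally, $\int_0^\infty j(\tau)\,d\tau$ is the total length of the links, which is at most $2|T'|$. ∎

Let $\mathcal A$ be a polynomial time algorithm for parsimony with ratio $A$. Its trees can be labelled optimally by the method of Fitch (1971). Our algorithm, MLexchange, is as follows.

1. Run $\mathcal A$ on $S$ to obtain a labelled tree $T$.
2. For $\tau=0,1,\dots,k$, run $\mathcal A$ on each cluster of $\Pi_\tau$ to obtain a forest $F_\tau$.
3. While $T$ is not stable for some $F_\tau$, replace $T$ by the result of the exchange.
4. Output $T$, with edge lengths $t_e=d_e/(\nu k)$.

**THEOREM 3.11.** *MLexchange runs in polynomial time. On every input, its output satisfies $|T|\le AP$ and*
$$-\ln L(S|T,\mathbf t)\le A\bigl(\ell(S)+(2+\ln (8B))P\bigr)\le A\Bigl(1+\frac{2+\ln (8B)}\Lambda\Bigr)\ell(S).$$

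PROOF. The length $|T|$ is an integer, initially at most $\min\{AP,2nk\}$, and every exchange decreases it. This proves the claims about the running time and $|T|$.

For real $\tau$ put $F_\tau=F_{\lfloor\tau\rfloor}$. Then $|F_\tau|\le A\sum_{C\in\Pi_\tau}\mathrm{pars}(S_C)$ and $m(F_\tau)=|\Pi_\tau|-1$. Apply Lemma 3.5 to the output tree, and Lemma 3.10 to an MP tree $T^*$. This gives
$$\Phi_k(T)\le A\bigl(\Phi_k(T^*)+2P\bigr)+AP\ln8 .$$
Hence $\Psi(T)\le A(\Psi(T^*)+(2+\ln8)P)$. Lemma 3.1, Theorem 3.7 and Lemma 3.8 now give the result. ∎

Parsimony can be approximated within $\ln4+\varepsilon$, by combining the reduction of Alon *et al.* (2010) with the Steiner tree algorithm of Byrka *et al.* (2013). We obtain:

**COROLLARY 3.12.** *For every fixed $Q$ and $\varepsilon>0$, there is a constant $\delta_0>0$ such that $\ell(S)$ can be approximated within $\ln4+\varepsilon$ in polynomial time on all inputs of divergence at most $\delta_0$.*

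Theorem 3.11 is a converse to the reduction of Roch (2006, Proposition 1). For two states, he converts an approximation algorithm for ML into one for MP with almost the same ratio, and the padded inputs he uses have vanishing divergence. So in that model, as $\delta_0\to0$, the best achievable ratio for ML on inputs of divergence at most $\delta_0$ tends to the best achievable ratio for MP.

## 4 EXTREMAL DATASETS

### 4.1 A constant loss per substitution

Our first dataset is an instance of long branch attraction (Felsenstein, 1978). It shows that Theorem 3.7 and Corollary 3.9 are tight up to constants, however small the divergence.

**PROPOSITION 4.1.** *Fix a symmetric model. For every large enough integer $M$, there is an input on four taxa with $1/M\le\delta\le4/M$ whose unique MP topology $T$ satisfies*
$$\ell(S,T)\ge\ell(S)+\frac P6\qquad\text{and}\qquad\frac{\ell(S,T)}{\ell(S)}\ge1+\Omega\Bigl(\frac1{\ln(1/\delta)}\Bigr).$$

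PROOF. Let $k=Mj$. Take $j+1$ sites with pattern 1100, and $j$ sites with each of the patterns 1010, 1000 and 0100. All other sites are 0000. The fourth string is at distance between $j$ and $3j+1$ from each of the others, which gives the bounds on $\delta$. The trees $12|34$, $13|24$ and $14|23$ have scores $5j+1$, $5j+2$ and $6j+2$. Thus $T=12|34$ and $P=5j+1$.

The tree $13|24$ has a labelling with $2j+1$ changes on each of the edges to leaves 1 and 2, with $j$ changes on the internal edge, and with none elsewhere. Put $G=5+5\ln(M(r-1))$. By Lemma 3.1,
$$\limsup_{j\to\infty}\ \ell(S)/j\le G-4\ln2. \tag{8}$$

Now give $T$ arbitrary edge lengths. Identify the states with $\mathbb Z_r$, and let $X_i$ be the state at leaf $i$. The differences $X_2-X_1$ and $X_4-X_3$ are independent, since they arise on disjoint paths. They are non-zero with some probabilities $p$ and $p'$, and in that event they are uniform on the non-zero states. By symmetry of the states, the single-site likelihoods satisfy
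$$\begin{aligned}
L(0000)+(r-1)L(1100)&=(1-p)(1-p'),\\
(r-1)\bigl(L(1000)+L(0100)\bigr)&\le p(1-p'),\\
(r-1)^2L(1010)&\le pp'.
\end{aligned}$$
Maximize the product over all sites subject to these constraints, and then over $p$ and $p'$. With $h$ the binary entropy function in natural units, this gives
$$\ell(S,T)\ge k\,h\Bigl(\frac{3j}k\Bigr)+k\,h\Bigl(\frac jk\Bigr)+(k-3j)\,h\Bigl(\frac{j+1}{k-3j}\Bigr)+2j\ln2+P\ln(r-1).$$
Since $h(x)=x+x\ln(1/x)+O(x^2)$,
$$\liminf_{j\to\infty}\ \ell(S,T)/j\ge G-3\ln3+2\ln2-O(1/M).$$
This exceeds the right side of (8) by $\ln(64/27)-O(1/M)$, and $\ln(64/27)>0.86>5/6$. The first claim follows for large $M$ and $j$. The second follows because $\ell(S)=O(P\ln M)$ by (8). ∎

### 4.2 Nearly most parsimonious trees

The second dataset shows that the exchanges in MLexchange cannot be omitted.

**PROPOSITION 4.2.** *For every $Q$ and $0<\delta_0\le1$, there is a sequence of inputs of divergence at most $\delta_0$, and of trees $T$, such that $\mathrm{pars}(S,T)/P\to1$ while $\ell(S,T)/\ell(S)\to\infty$.*

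PROOF. Let $b$ be a large even integer, $H=\lceil b^2\sqrt{\ln b}\,\rceil$ and $k=\lceil(b+H)/\delta_0\rceil$. For $1\le i,j\le b$, taxon $(i,j)$ has a single 1, at site $i$. One further taxon has 1 at the next $H$ sites. All other entries are 0, so $\delta\le\delta_0$.

Grouping identical taxa gives a labelled tree with one edge of length $H$, with $b$ edges of length 1, and with all other edges of length 0. Thus $P=b+H$, and Lemma 3.1 gives $\ell(S)=O(H+b\ln k)=O(H)$.

Let $T$ be any tree in which $(2i-1,j)$ and $(2i,j)$ form a cherry for all $i\le b/2$ and all $j$. Labelling its internal vertices by the zero string shows that $\mathrm{pars}(S,T)\le b^2+H=(1+o(1))P$. On the other hand, under any labelling, each of these $b^2/2$ cherries contains an edge with $d_e\ge1$. By Corollary 3.3,
$$\ell(S,T)\ge\tfrac12b^2\varphi_{ck}(1)=\Omega(b^2\ln b)=\Omega(H\sqrt{\ln b}).\qquad∎$$

These inputs have $f_2\ge b$, so $f_2^5>n$ and the algorithm of Chor and Tuller would uproot nothing. Given this approximate MP tree, its ratio is therefore unbounded. This answers their question about non-sparse inputs in the worst case.

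## 5 DISCUSSION AND CONCLUSION

On any input, and under any fixed reversible model with positive rates, optimizing the topology and the edge lengths can improve on an MP tree by only a constant in log-likelihood per substitution. At divergence $\delta$, the optimal negative log-likelihood is at least $\ln(1/\delta)-O(1)$ per substitution. The relative gain therefore vanishes for densely sampled data, whether or not the data were generated by a tree.

These results do not conflict with the statistical inconsistency of parsimony. A difference proportional to $P$ can be highly significant, as it is in Proposition 4.1. Our bounds concern the value of the objective function, and make no claim that the MP and ML topologies are close.

Several questions remain. For two states, we have located the best constant in Theorem 3.7 only between $1/6$ and $\ln54$. Our proofs assume a common rate for all sites, and we do not know the right statement when rates vary. Finally, on inputs of large divergence, Theorem 3.11 gives a constant ratio, but for symmetric models a weaker one than $2\ln4+\varepsilon$. Whether ML and MP have the same approximation threshold on all inputs is open.
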